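# Two Thirds Is the Optimal Asymptotic Ratio for Streaming Loop-Closure Selection with Two Weights and Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A robot receives loop-closures in one pass and must choose k of them to add to its odometry chain. Vafaee and Khan guarantee a 1/4 fraction of the optimal log-determinant gain after reducing each measurement to one scalar weight. We ask how far such guarantees can go for the underlying D-optimality criterion, when each measurement has one translational and one rotational precision. For arbitrary arrival order and a buffer of near-linear size, the answer is 2/3, up to an additive O(k) term. No randomized policy beats 2/3, even with a buffer of k·polylog k closures, bounded weights, and unlimited computation. Conversely, for each fixed ε > 0, a deterministic policy with O(k log k) slots obtains (2/3 − ε)OPT − O(k). The generic 1/2 barrier therefore does not govern this problem when the gain per closure is large. If every closure must end at the robot's current pose, we prove a barrier of 3/4. Both barriers depend on having two weights.**

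## I. Introduction

A pose-graph SLAM system with limited resources keeps its odometry and a subset of its loop-closures. The subset is commonly scored by D-optimality, which is closely tied to determinants of weighted Laplacians [1]–[3]. Translation and rotation are measured with different precisions, so two Laplacians appear. Khosoussi et al. [1] maximize a weighted sum of their log-determinants offline, where greedy selection achieves $1-1/e$.

Vafaee and Khan [4] introduced the streaming problem, in which a discarded closure is lost for good. They reduce each information matrix to a scalar and adapt the preemptive rule of [5] to obtain ratio $1/4$ with $k$ slots. General submodular methods give about $0.317$ with preemption [6], and $1/2-\varepsilon$ with $O(k\log k/\varepsilon)$ slots [7]. The value $1/2$ is a barrier for general submodular functions [8], [9], and [4] uses it as a point of reference. The functions behind that barrier are specially constructed, however, and they give no bound for pose graphs.

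We determine the limit for the two-weight criterion through a connection with bipartite matching. A closure can correct a translational error at one end and a rotational error at the other. If all such corrections are equally valuable, then $k$ closures are worth about $k$ plus the size of the largest matching among them. Assadi, Jiang, and Xiang [10], [11], extending a line of work begun in [12], proved that one pass with near-linear memory cannot find more than half of a maximum matching. A direct reduction thus rules out ratios above $3/4$. We reach $2/3$ by repeating their construction on overlapping sets of poses with rising precisions.

Repeated use of that construction also appears in the submodular matching bound of [13]. There the stages are vertex-disjoint and are coupled by an objective designed for the purpose, whereas our objective is prescribed. Streaming coverage with small sets is studied in [14], where exact solutions for sets of size two need quadratic space. Our policy builds on local-ratio methods for weighted matching [15] and matroid intersection [16], both of which have ratio $1/2$.

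Contributions:

- For the two-weight criterion and near-linear buffers, we prove a $2/3$ barrier under arbitrary order and a $3/4$ barrier under chronological order;
- We give a deterministic one-pass policy with $O(k\log k)$ slots that attains $2/3-\varepsilon$ up to an additive $O(k)$ term, independent of the trajectory length and the weights.

To illustrate the lower bound, picture a round with three poses on each side. A hidden matching of two closures covers four of the six poses, and every closure that the policy manages to keep touches one of the other two. These two poses return in the next round with closures that are one unit more valuable, which makes their earlier corrections redundant. Everyone can collect the two added units. The hidden closures earn four more units, while two retained closures earn only two. The resulting ratio is $(2+2)/(2+4)$.

## II. Preliminaries and Problem Definition

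### A. Notation

Sets are sans-serif, graphs are calligraphic, and vectors and matrices are bold. We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $\pi(\mathsf S)=\sum_{e\in\mathsf S}\pi(e)$. Logarithms are natural.

### B. Two-Weight Information Gain

Odometry joins the poses $v_0,v_1,\dots$ in a chain, and $v_0$ is anchored. A loop-closure joins two nonconsecutive poses, and a pair may be measured more than once. Every edge $e$ has an information matrix
$$\mathbf\Phi_e=\operatorname{diag}\big(w_1(e)\mathbf I_{a_1},\,w_2(e)\mathbf I_{a_2}\big),\qquad w_1(e),w_2(e)>0 .$$
The positive integers $a_1,a_2$ are fixed, and $d=a_1+a_2$. They are $(2,1)$ in the plane and $(3,3)$ in space.

Let $\mathbf q_e$ be the reduced incidence vector of $e$. For a set $\mathsf S$ of closures, let $\mathbf L_c(\mathsf S)=\sum_e w_c(e)\mathbf q_e\mathbf q_e^\top$, where the sum runs over the odometry and $\mathsf S$. After anchoring, the global information matrix of [4, Sec. II-D] is $\sum_e\mathbf q_e\mathbf q_e^\top\otimes\mathbf\Phi_e$. Its log-determinant gain over odometry is $g=g_1+g_2$, where
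$$g_c(\mathsf S)=a_c\big[\operatorname{logdet}\mathbf L_c(\mathsf S)-\operatorname{logdet}\mathbf L_c(\varnothing)\big].\tag{1}$$
In the plane this is the objective of [1]. The surrogate in [4] replaces both weights by $(w_1^{a_1}w_2^{a_2})^{1/d}$.

For each $c$, place the poses on a line so that each odometry edge has length $1/w_c$. We call this *line $c$*. Let $\chi_e\in L^2(\mathbb R)$ be the indicator of the interval between the ends of $e$. The matrix determinant lemma gives
$$g_c(\mathsf S)=a_c\operatorname{logdet}\Big(\mathbf I+\big[\sqrt{w_c(e)w_c(f)}\,\langle\chi_e,\chi_f\rangle\big]_{e,f\in\mathsf S}\Big).\tag{2}$$
Thus $g$ is monotone and submodular, $g(\varnothing)=0$, and later odometry does not change $g(\mathsf S)$.

### C. Problem Statement

As in [4], a policy has a buffer of at most $M$ closures. It may store or evict closures at each arrival, and it cannot recover a discarded one. It can read the odometry at no cost. At the end it returns a set $\mathsf S$ of at most $k$ buffered closures. Let $\mathrm{OPT}$ be the largest gain of any set of at most $k$ closures in the stream. A stream is *chronological* if the later endpoints of its closures appear in nondecreasing order.

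**Formal Problem Statement.** A policy has *asymptotic ratio* $\alpha$ if there is a constant $\beta$ such that
$$\mathbb E\,g(\mathsf S)\ge\alpha\,\mathrm{OPT}-\beta k$$
for every $k$ and every input. Find the supremum of $\alpha$ over policies with $M\le k\cdot\operatorname{polylog}k$.

*Remark 1:* Our lower bounds restrict only the buffer. A policy may remember any information about discarded closures, provided that it does not output them. The input is fixed before the policy draws its random bits.

## III. A Two-Thirds Barrier for Loop-Closure Selection

### A. Hidden Matchings

We use the construction of [10], [11] in the following form. Appendix B derives it from two theorems of those papers.

**Lemma 1 (Hidden matching):** Let $\alpha_0\in\{1/2,\,2/3\}$ and $0<\delta<1/6$. There is an integer $P$ such that, for infinitely many $n$, the following objects exist:

- integers $m\ge(\alpha_0-\delta)n$ and $\tau=n^{\Omega(1/\log\log n)}$;
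- random edge sets $\mathsf E_1,\dots,\mathsf E_P$ between two fixed sets of $n$ vertices;
- a random matching $\mathsf D\subseteq\bigcup_p\mathsf E_p$ of size $m$.

Conditional on $\mathsf E_1,\dots,\mathsf E_p$, each edge of $\mathsf E_p$ has both ends covered by $\mathsf D$ with probability at most $P/\tau$. For $\alpha_0=1/2$, one can take $P=1$ and $m\le n/2$.

### B. Rounds with Rising Levels

Fix a number of rounds $R$ and a scale $\Lambda>0$, and set $k=Rm$. Call $\ell_c(e)=a_c\log w_c(e)$ the *log-weight* of $e$.

The chain consists of blocks of consecutive poses, with one idle pose between neighboring blocks. Each block has type 1 or 2, and its poses are *sites* of that type. An odometry edge inside a block of type $3-c$ has $\ell_c=\Lambda R$. All other odometry edges have $\ell_c=0$. Every site $u$ has a *level* $h(u)$, initially 1. Each round has three steps.

1. Choose $n$ unretired sites of each type, using only the history of earlier rounds. Identify them, by independent uniform bijections, with the two sides of a fresh sample from Lemma 1.
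2. Present the batches $\mathsf E_1,\dots,\mathsf E_P$ in order. An edge between a type-1 site $u$ and a type-2 site $v$ becomes a closure with $\ell_1=\Lambda h(u)$ and $\ell_2=\Lambda h(v)$.
3. Retire the $2m$ sites covered by $\mathsf D$. Raise the level of each of the other $2(n-m)$ chosen sites by one.

**Theorem 1 (Lower bound):** For all $\varepsilon>0$ and $\beta\ge0$, there are constants $W,\gamma>0$ such that the following holds for infinitely many $k$. Every randomized policy with $M\le k^{1+\gamma/\log\log k}$ has an input with $O(k)$ poses and weights in $[1,W]$ on which the gain (1) satisfies
$$\mathbb E\,g(\mathsf S)<\Big(\frac23+\varepsilon\Big)\mathrm{OPT}-\beta k .$$
The same statement holds for chronological inputs with $3/4$ in place of $2/3$.

Appendix C gives the proof. The theorem covers the strict regime $M=k$ and, with $\beta=0$, ordinary competitive ratios.

## IV. A One-Pass Policy That Meets the Barrier

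### A. Tree Model and Bids

The policy approximates each log-determinant by a maximum spanning tree. For a weighted tree $\mathcal T$ containing the endpoints of $\mathsf S$, define
$$F_c(\mathsf S)=\max\{\ell_c(\mathcal T'):\mathcal T'\text{ is a spanning tree of }\mathcal T\cup\mathsf S\}-\ell_c(\mathcal T).\tag{3}$$

Using the whole chain as $\mathcal T$ would give an error that grows with the trajectory. Instead, the policy grows a small tree $\mathcal T_c$ from $v_0$ by the greedy online Steiner rule [17]. To *attach* a pose that is not yet in $\mathcal T_c$, it joins that pose to the nearest vertex of $\mathcal T_c$ on line $c$. The weight $w_c$ of the new edge is the reciprocal of their distance. We write $F=F_1+F_2$.

For a set $\mathsf A$ of closures with real prices $\pi$, define the *utility* of $\mathsf A$ and the *bid* of a closure $e\notin\mathsf A$ by
$$U_c(\mathsf A,\pi)=\max_{\mathsf S\subseteq\mathsf A}\,[F_c(\mathsf S)-\pi(\mathsf S)],$$
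$$b_c(e\mid\mathsf A,\pi)=\max_{\mathsf S\subseteq\mathsf A}\,[F_c(\mathsf S\cup\{e\})-\pi(\mathsf S)]-U_c(\mathsf A,\pi).$$
A bid takes one bottleneck-path computation (Lemma 4).

### B. Joint and Single-Weight Runs

Algorithm 1 takes a guess $\nu$ of $\mathrm{OPT}$ and tries a grid of slot prices $\lambda$. For each price it maintains three *runs*. The joint run looks for closures that help with both weights. The other two runs each consider one weight.

**Algorithm 1** Priced selection for one guess

**Require:** Budget $k$; guess $\nu>0$; $\varepsilon\le1/2$ with $1/\varepsilon$ an integer.

```
Set Δ ← εν/k and T_1, T_2 ← {v_0}.
for λ ∈ {0, Δ, 2Δ, ..., ν/k} and J ∈ {{1}, {2}, {1,2}} do
    Create run (λ, J) with its own set A ← ∅ and counter G ← 0.
for each arriving closure e do
    Attach the ends of e, one after the other, to T_1 and to T_2.
    for each run (λ, J) with G < ν do
        b_c(e) ← b_c(e | A, π_c) for c ∈ J.
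        σ(e) ← Σ_{c∈J} b_c(e) − λ.
        if σ(e) ≥ Δ then
            Add e to A with prices π_c(e) ← b_c(e) − σ(e), c ∈ J.
            G ← G + σ(e).
    if no run stored e then delete the vertices just attached.
Let H be the union of the sets A.
return a set S ⊆ H with |S| ≤ k that maximizes F(S).
```

Guesses are managed as in [7]. Let $\mu$ be the largest single-closure gain seen so far, including the current arrival. The full policy keeps a separate copy of Algorithm 1 for each power of two in $[\mu,k\mu/\varepsilon]$. A copy starts when its guess enters this interval and is dropped when its guess leaves. The policy returns the candidate with the largest gain $g$.

**Theorem 2 (Approximation guarantee):** On an odometry chain with arbitrary positive weights and arbitrary arrival order, this deterministic policy stores $O(k\varepsilon^{-2}\log(k/\varepsilon))$ closures and numbers. It uses polynomially many real-arithmetic operations and returns a set with
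$$g(\mathsf S)\ge\Big(\frac23-6\varepsilon\Big)\mathrm{OPT}-\frac{48\,d\,k}{\varepsilon^2}.$$

Appendix D gives the proof. Together, Theorems 1 and 2 show that the supremum in Section II-C is exactly $2/3$. Once $\mathrm{OPT}/k$ exceeds a sufficiently large constant, a suitable $\varepsilon$ gives a guarantee above both $1/2$ and the offline greedy factor $1-1/e$. We have not optimized the additive constant, and we claim no improvement when the gain per closure is small.

*Remark 2:* With one weight, the single-weight runs alone give $(1-O(\varepsilon))\mathrm{OPT}-O(k/\varepsilon^2)$, as noted at the end of Appendix D. Theorem 1 therefore does not extend to the scalar surrogate of [4]. Merging the two weights hides the obstruction that limits the underlying criterion.

## V. Conclusion and Future Directions

With separate translational and rotational weights, arbitrary order, and a near-linear buffer, the optimal asymptotic ratio for loop-closure selection is $2/3$. Three questions remain open: (i) the optimal ratio with exactly $k$ slots; (ii) the asymptotic ratio for chronological streams, which we place in $[2/3,3/4]$; and (iii) whether general information matrices lower the ratio further.

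## Appendix

### A. Determinants and Spanning Trees

**Lemma 2:** Let $\mathcal T$ be a weighted tree with $s$ edges. Let $g_c^{\mathcal T}$ be the gain (1) with $\mathcal T$ in place of the odometry, and define $F_c$ by (3). Then
$$F_c(\mathsf S)\le g_c^{\mathcal T}(\mathsf S)\le F_c(\mathsf S)+a_c(s+|\mathsf S|)\log2 .$$

*Proof:* By the matrix-tree theorem, the determinant for $\mathcal T\cup\mathsf S$ is a sum of at most $2^{s+|\mathsf S|}$ positive products, one for each spanning tree. The determinant for $\mathcal T$ is a single product. Compare the sum with its largest term. ■

### B. Proof of Lemma 1

We use two results of Assadi, Jiang, and Xiang.

*Blueprints* [11, Def. 3.1, Thm. 3]. A proper blueprint is a matching $\mathsf B=\mathsf B_1\sqcup\dots\sqcup\mathsf B_P$ between two copies of $[C]^P$ with the following property. If $(x,y)\in\mathsf B_p$ and $z\in[C]^{P-p+1}$, then the left vertex $(x_{<p},z)$ or the right vertex $(y_{<p},z)$ is unmatched in $\mathsf B$. There are proper blueprints with $|\mathsf B|/C^P$ arbitrarily close to $2/3$.

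*Extended Ruzsa–Szemerédi graphs* [10, Def. 3.1, Thm. 1]. Fix $C\ge2$ and $0<\delta'<1/(40C)$. For infinitely many $n_0$, there is a bipartite graph with $n_0$ vertices per side that contains matchings $\mathsf N_{j,a,b}$, for $j\in[\tau]$ and $a,b\in[C]$. Each has size $r=(1/C-\delta')n_0$, and $\tau=n_0^{\Omega(1/\log\log n_0)}$. Moreover:

- The sets $\mathsf N_j=\bigcup_{a,b}\mathsf N_{j,a,b}$ are pairwise disjoint.
- For each $j$, there are disjoint left groups $\mathsf X_{j,1},\dots,\mathsf X_{j,C}$ and disjoint right groups $\mathsf Y_{j,1},\dots,\mathsf Y_{j,C}$ such that $\mathsf N_{j,a,b}$ joins $\mathsf X_{j,a}$ to $\mathsf Y_{j,b}$.
- An edge outside $\mathsf N_j$ can join $\mathsf X_{j,a}$ to $\mathsf Y_{j,b}$ only if $a=b$.

We combine them by the product construction of [10]. Vertices are $P$-tuples of vertices on one side of the second graph, so $n=n_0^P$. For $(x,y)\in\mathsf B$ and $j\in[\tau]^P$, the product
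$$\mathsf N(j,x,y)=\prod_{i=1}^P\mathsf N_{j_i,x_i,y_i}$$
is a matching of size $r^P$. Draw $j^*\in[\tau]^P$ uniformly and set
$$\mathsf D=\bigcup_{(x,y)\in\mathsf B}\mathsf N(j^*,x,y),\qquad \mathsf E_p=\bigcup_{(x,y)\in\mathsf B_p}\ \bigcup_{j:\,j_{<p}=j^*_{<p}}\mathsf N(j,x,y).$$

Give a left vertex the label $x$ if its $i$th coordinate lies in $\mathsf X_{j_i^*,x_i}$ for every $i$. Label right vertices in the same way. Distinct edges of $\mathsf B$ use distinct labels on each side, so $\mathsf D$ is a matching. Its size is
$$m=|\mathsf B|r^P=\frac{|\mathsf B|}{C^P}(1-C\delta')^Pn .$$

Condition on $j^*_{<p}$, which determines $\mathsf E_1,\dots,\mathsf E_p$. Fix an edge of $\mathsf E_p$ and one of the matchings $\mathsf N(j,x,y)$ that places it there. With probability at least $1-P/\tau$, we have $j_i\ne j_i^*$ for all $i\ge p$.

Suppose that this happens and that $\mathsf D$ covers both ends of the edge. Both ends then have labels that are matched in $\mathsf B$. The labels begin with $x_{<p}$ and $y_{<p}$. By the first and third properties above, they agree in every coordinate $i\ge p$. This contradicts properness, which proves the probability bound.

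For $\alpha_0=2/3$, choose a sufficiently good blueprint and then a small $\delta'$. For $\alpha_0=1/2$, use $P=1$, $C=2$, and the proper blueprint $\{(1,2)\}$. ■

### C. Proof of Theorem 1

Write $\alpha=m/n\ge1/3$.

*Layouts.* For arbitrary order, take $\alpha_0=2/3$ and one block of $k+n$ sites of each type. At least $n$ sites of each type are always unretired.

For chronological order, take $\alpha_0=1/2$. Use blocks numbered $-1,0,\dots,R$, with $n$ sites each and alternating types. Round $i$ uses block $i$ and $n$ unretired sites of the other type from earlier blocks. These sites exist, because at least $(i+1)n/2$ sites of that type precede block $i$ and only $(i-1)m\le(i-1)n/2$ have retired. The round has a single batch, which we sort by the endpoint in block $i$. The stream is then chronological.

Both layouts have at most $R+2$ blocks and $2k+\eta nR$ sites. Here $\eta=2/R$ in the first layout and $\eta=1-2\alpha+2/R$ in the second. In either case $\eta$ can be made arbitrarily small. We assume $\eta\le1$, so there are at most $3nR\le9k$ sites.

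*Reduction to levels.* Let $h_e(u)$ be the level of an endpoint $u$ when closure $e$ arrives. Define
$$V(\mathsf S)=\sum_u\max\{h_e(u):e\in\mathsf S,\ u\in e\},$$
where an empty maximum is zero. In this proof, take $\mathcal T$ in (3) to be the whole chain.

For nonnegative log-weights, the weight of a maximum spanning tree is the integral, over $\theta>0$, of the graphic rank of the edges with log-weight at least $\theta$. For $0<\theta\le\Lambda R$, the odometry edges with $\ell_c\ge\theta$ contract exactly the blocks of type $3-c$. The closures in $\mathsf S$ with $\ell_c\ge\theta$ join type-$c$ sites to these contracted blocks.

The rank that these closures add is at least the number of type-$c$ sites they touch, since one closure per site forms a forest. It is at most that number plus the number of contracted blocks. Integrating, summing over $c$, and applying Lemma 2 with $s+|\mathsf S|\le12k$ gives
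$$\Lambda V(\mathsf S)\le g(\mathsf S)\le\Lambda V(\mathsf S)+\Lambda R(R+2)+9dk\qquad(|\mathsf S|\le k).\tag{4}$$

Let $z(u)$ be the total number of times that site $u$ is raised. Then
$$\sum_u z(u)=2(n-m)R=2nR-2k.\tag{5}$$

*Value of the optimum.* Let $\mathsf O$ contain one closure for each edge of the $R$ hidden matchings, so that $|\mathsf O|=k$. It meets each of the $2k$ retired sites at level $1+z(u)$. By (5),
$$V(\mathsf O)=2nR-\sum_{u\text{ never retired}}z(u).$$
Whenever a site is chosen, the random bijection retires it with conditional probability $\alpha\ge1/3$. Hence $\Pr[z(u)\ge i]\le(2/3)^i$, and
$$\mathbb E\,z(u)^2\le\sum_{i\ge1}(2i-1)(2/3)^i=10 .$$
Exactly $\eta nR$ sites never retire. By Cauchy–Schwarz, the expected sum of their values $z(u)$ is at most $\sqrt{\eta nR\cdot30nR}\le6\sqrt\eta\,nR$. Therefore (4) gives
$$\frac{\mathbb E\,\mathrm{OPT}}{2\Lambda nR}\ge1-3\sqrt\eta.\tag{6}$$

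*Value of the policy.* Call a closure *lucky* if both its ends retire in the round in which it arrives. Let $X$ be the number of lucky closures in the output $\mathsf S$.

An output closure must be in the buffer at the end of its own batch. At the end of batch $p$, the buffer is determined by that round's $\mathsf E_1,\dots,\mathsf E_p$, the bijections, the earlier rounds, and the policy's random bits. The last three are independent of that round's sample from Lemma 1. The buffer therefore holds at most $MP/\tau$ lucky closures of the batch in expectation. Summing over all batches gives $\mathbb EX\le RP^2M/\tau$.

By the definition of $V$,
$$V(\mathsf S)\le\sum_u z(u)+\sum_{e\in\mathsf S}\sum_{u\in e}\big(h_e(u)-z(u)\big)^+ .$$
If $u$ retires in the round of $e$, the inner term equals 1. Otherwise $u$ is raised after that round, so $z(u)\ge h_e(u)$ and the term is 0. A lucky closure thus contributes 2, and any other closure contributes at most 1. By (5), $V(\mathsf S)\le2nR-k+X$. With (4), this yields
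$$\frac{\mathbb E\,g(\mathsf S)+\beta k}{2\Lambda nR}\le1-\frac\alpha2+\frac{P^2M}{2n\tau}+\frac{R+2}{2n}+\frac{9d+\beta}{2\Lambda}.\tag{7}$$

*Parameters.* First choose $\delta$ small and $R$ large, which fixes $P$. Then choose $\Lambda$ large and set $W=e^{\Lambda R}$. Finally let $n$ grow. Since $k=\Theta(n)$, a sufficiently small $\gamma>0$ ensures $M=o(n\tau)$.

These choices bring the right side of (6) arbitrarily close to 1. They also bound the right side of (7) by a number arbitrarily close to $1-\alpha_0/2$. Hence
$$\mathbb E\big[g(\mathsf S)+\beta k-(1-\alpha_0/2+\varepsilon)\mathrm{OPT}\big]<0 .$$
The input distribution does not depend on the policy, so some fixed input satisfies the same inequality. The value $1-\alpha_0/2$ is $2/3$ for the first layout and $3/4$ for the second. ■

### D. Proof of Theorem 2

Fix one copy of Algorithm 1. Each acceptance adds at least $\Delta$ to a counter that was below $\nu$, so a run stores at most $k/\varepsilon$ closures. All runs together store at most $N=6k/\varepsilon^2$. There are $O(\log(k/\varepsilon))$ live copies, which proves the memory bound.

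For the analysis, keep each deleted tree vertex as a private copy belonging to the closure that created it. No later closure uses or attaches to such a vertex. Define $F_c$ on this enlarged final tree. Pendant branches that contain no endpoint of $\mathsf S$ do not affect (3). Thus $F_c$ is one fixed monotone function on all closures processed by the copy, and it agrees with every value that the copy computes.

**Lemma 3 (Accuracy of the tree model):** Every set $\mathsf O$ of at most $k$ processed closures satisfies $g(\mathsf O)\le F(\mathsf O)+7dN$. Every $\mathsf S\subseteq\mathsf H$ satisfies $g(\mathsf S)\ge F(\mathsf S)-3dN$.

*Proof:* Fix $c$. Let $\mathcal T$ be the subtree formed by the undeleted vertices and the private vertices of the set in question. Let $s$ be its number of edges. Each edge of $\mathcal T$ corresponds to an interval on line $c$. Let $\mathbf\Gamma$ be the Gram matrix of the normalized indicators of these intervals. It has unit diagonal, so $\det(\mathbf I+\mathbf\Gamma)\le2^s$ by Hadamard's inequality.

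The indicator $\chi_e$ of a closure is the signed sum of the indicators along its path in $\mathcal T$. Set $\mathbf B(f,e)=\pm\sqrt{w_c(e)/w_c(f)}$, with the corresponding sign, if the tree edge $f$ lies on that path. Set the other entries to zero. By (2), and by the determinant lemma on $\mathcal T$,
$$g_c=a_c\operatorname{logdet}(\mathbf I+\mathbf B^\top\mathbf\Gamma\mathbf B),\qquad g_c^{\mathcal T}=a_c\operatorname{logdet}(\mathbf I+\mathbf B^\top\mathbf B).$$
For any $\mathbf\Gamma\succeq\mathbf 0$ and any $\mathbf B$,
$$\begin{aligned}\det(\mathbf I+\mathbf B^\top\mathbf\Gamma\mathbf B)&\le\det\big(\mathbf I+\mathbf B^\top(\mathbf I+\mathbf\Gamma)\mathbf B\big)\\&=\det(\mathbf I+\mathbf\Gamma)\det\big((\mathbf I+\mathbf\Gamma)^{-1}+\mathbf B\mathbf B^\top\big)\\&\le\det(\mathbf I+\mathbf\Gamma)\det(\mathbf I+\mathbf B^\top\mathbf B).\end{aligned}\tag{8}$$
For $\mathsf O$ we have $s\le2(N+k)$. Inequality (8) and Lemma 2 give
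$$g_c(\mathsf O)\le F_c(\mathsf O)+a_c(2s+k)\log2\le F_c(\mathsf O)+7a_cN .$$

For $\mathsf S\subseteq\mathsf H$ there are no private vertices, and $s\le2N$. Apply Gram–Schmidt to the indicators in order of attachment. The earlier indicators span the step functions on the gaps between earlier vertices. If a new vertex lies beyond all earlier ones, its indicator is orthogonal to that span. Otherwise it splits a gap into lengths $x\le y$ and is attached across the part of length $x$. Its normalized indicator then has squared residual $y/(x+y)\ge1/2$.

It follows that $\det\mathbf\Gamma\ge2^{-s}$ and $\det(\mathbf I+\mathbf\Gamma^{-1})\le4^s$. Apply (8) with $\mathbf\Gamma^{-1}$ and $\mathbf\Gamma^{1/2}\mathbf B$ in place of $\mathbf\Gamma$ and $\mathbf B$. This gives
$$F_c(\mathsf S)\le g_c^{\mathcal T}(\mathsf S)\le g_c(\mathsf S)+a_cs\log4\le g_c(\mathsf S)+3a_cN .$$
Summing over $c$ proves both claims. ■

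**Lemma 4 (Bids):** Adding $e$ to $\mathsf A$ at price $\pi(e)$ increases $U_c$ by $\big(b_c(e\mid\mathsf A,\pi)-\pi(e)\big)^+$. The bid of $e$ cannot increase when $\mathsf A$ is enlarged or its prices are lowered.

*Proof:* The first claim follows from the definitions. For the second, note that an optimal set may be taken to contain every closure with a negative price, and any other closure only if the spanning tree uses it. Thus, up to an additive term that cancels in the bid, $U_c$ is the weight of a maximum spanning tree in which each $f\in\mathsf A$ has log-weight $\ell_c(f)-\pi(f)^+$.

The bid is therefore $(\ell_c(e)-\theta)^+$, where $\theta$ is the maximum, over paths between the ends of $e$, of the smallest log-weight on the path. Adding closures or lowering prices cannot decrease $\theta$. ■

**Lemma 5 (Upper certificate):** If run $(\lambda,\mathsf J)$ ends with $G<\nu$, then every set $\mathsf O$ of at most $k$ processed closures satisfies
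$$\sum_{c\in\mathsf J}F_c(\mathsf O)\le k(\lambda+\Delta)+|\mathsf J|\,G .$$

*Proof:* Give each closure rejected by the run the prices $\pi_c(e)=b_c(e)$. Insert all processed closures in arrival order. By Lemma 4, each bid is at most the one that the run computed. Hence $U_c$ rises by at most $\sigma(e)$ for a stored closure and by zero for a rejected one. This gives $F_c(\mathsf O)-\pi_c(\mathsf O)\le G$ for each $c\in\mathsf J$.

The sum $\sum_{c\in\mathsf J}\pi_c(e)$ is less than $\lambda+\Delta$ for a rejected closure. For a stored closure it equals $\lambda-(|\mathsf J|-1)\sigma(e)\le\lambda$. Summing over $c\in\mathsf J$ completes the proof. ■

We next use three standard facts about M♮-concave set functions, also called gross substitutes functions [18]–[20].

**(F1)** Weighted matroid rank functions are M♮-concave. The class is closed under fixing elements in or out, adding linear functions, and restricting the domain to sets of size at most $k$.

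**(F2)** If $\varphi$ is M♮-concave, then $i\mapsto\max_{|\mathsf S|=i}\varphi(\mathsf S)$ is concave.

**(F3)** If $\varphi_1,\varphi_2$ are M♮-concave and their domains meet, there is a linear function $y$ with
$$\max(\varphi_1+\varphi_2)=\max(\varphi_1-y)+\max(\varphi_2+y).$$
A maximizer of $\varphi_1+\varphi_2$ can be found in polynomial time.

Adding a large constant to all log-weights leaves (3) unchanged. It also shows that $F_c$ is, up to a constant, a weighted graphic rank function with the tree edges fixed in. Hence $F_c$ is M♮-concave, and the last step of Algorithm 1 takes polynomial time. Define
$$\Pi(\lambda)=\max_{\mathsf S'\subseteq\mathsf H}\,[F(\mathsf S')-\lambda|\mathsf S'|],$$
which is nonnegative and nonincreasing in $\lambda$.

**Lemma 6 (Lower certificate):** Let $G_1,G_2,G_{12}$ be the final counters of the three runs at a grid price $\lambda$. Then
$$\Pi(\lambda)\ge G_1+G_2\qquad\text{and}\qquad\Pi(\lambda)\ge G_{12}.$$

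*Proof:* In run $(\lambda,\{c\})$ every price equals $\lambda$. By Lemma 4, the run contains a set $\mathsf S_c$ with $F_c(\mathsf S_c)-\lambda|\mathsf S_c|=G_c$. By monotonicity, $\mathsf S_1\cup\mathsf S_2$ proves the first inequality.

Let $\mathsf A$ be the set stored by the joint run. By (F3), there are prices $y_1,y_2$ with $y_1(e)+y_2(e)=\lambda$ for all $e\in\mathsf A$ and
$$\Pi(\lambda)\ge U_1(\mathsf A,y_1)+U_2(\mathsf A,y_2).$$
Raise each price $y_c(e)$ to $\max\{y_c(e),\pi_c(e)\}$, which cannot increase the utility. Now insert the closures of $\mathsf A$ in arrival order. By Lemma 4, each bid is at least the value $b_c(e)$ that the run computed. Since $b_c(e)-\pi_c(e)=\sigma(e)$,
$$U_c(\mathsf A,y_c)\ge\sum_{e\in\mathsf A}\min\big\{\sigma(e),\,(b_c(e)-y_c(e))^+\big\}.$$
For each $e$, the two numbers $b_c(e)-y_c(e)$ sum to $\sigma(e)$. They still do so after both are clipped to $[0,\sigma(e)]$. The two utilities therefore sum to at least $\sum_{e\in\mathsf A}\sigma(e)=G_{12}$. ■

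**Lemma 7 (Slot price):** There is a $\lambda^*\ge0$ such that the set $\mathsf S$ returned by the copy satisfies $F(\mathsf S)\ge k\lambda^*+\Pi(\lambda^*)$.

*Proof:* All maxima below are over subsets $\mathsf S'$ of $\mathsf H$. By (F1) and (F3), some linear $y$ satisfies
$$F(\mathsf S)=\max_{|\mathsf S'|\le k}(F_1-y)(\mathsf S')+\max_{\mathsf S'}(F_2+y)(\mathsf S').$$
By (F2), there is a $\lambda^*\ge0$ for which the first term equals
$$k\lambda^*+\max_{\mathsf S'}\big[(F_1-y)(\mathsf S')-\lambda^*|\mathsf S'|\big].$$
Evaluate the two unconstrained maxima at a set that attains $\Pi(\lambda^*)$. ■

*Proof of Theorem 2:* Assume that the stream is nonempty. At its end, submodularity gives $\mu\le\mathrm{OPT}\le k\mu$. The copy with $\mathrm{OPT}\le\nu<2\,\mathrm{OPT}$ is therefore live. Every closure that arrived before this copy started has gain less than $\varepsilon\nu/k$. Removing these closures from an optimal set leaves a set $\mathsf O$ with $g(\mathsf O)\ge\mathrm{OPT}-\varepsilon\nu$. By Lemma 3,
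$$Z:=\min\{F(\mathsf O),\nu\}\ge\mathrm{OPT}-\varepsilon\nu-7dN.\tag{9}$$

We claim that the output of this copy satisfies
$$F(\mathsf S)\ge\tfrac23Z-2\varepsilon\nu.\tag{10}$$
Take $\lambda^*$ from Lemma 7. If $\lambda^*>\nu/k$, then $F(\mathsf S)\ge\nu\ge Z$. Otherwise, choose a grid price $\lambda\in[\lambda^*,\lambda^*+\Delta]$. If a run at this price ends with $G\ge\nu$, then Lemmas 6 and 7 again give $F(\mathsf S)\ge\nu$.

In the remaining case, Lemma 5 applies to all three runs. Combine it with Lemma 6 and $\Pi(\lambda)\le\Pi(\lambda^*)$. The joint run gives
$$Z\le k(\lambda^*+2\Delta)+2\,\Pi(\lambda^*),$$
and the two single-weight runs together give
$$Z\le2k(\lambda^*+2\Delta)+\Pi(\lambda^*).$$
Adding these inequalities and using Lemma 7 yields $2Z\le3F(\mathsf S)+6k\Delta$, which is (10).

Finally, (9), (10), and Lemma 3 imply
$$g(\mathsf S)\ge\tfrac23\mathrm{OPT}-\tfrac83\varepsilon\nu-\tfrac{23}3dN\ge\Big(\tfrac23-6\varepsilon\Big)\mathrm{OPT}-\frac{48dk}{\varepsilon^2}.$$
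The full policy returns a set with at least this gain. ■

For Remark 2, take $F=F_1$ and use only the runs with $\mathsf J=\{1\}$. The two inequalities for $Z$ are replaced by $Z\le k(\lambda^*+2\Delta)+\Pi(\lambda^*)$, so (10) becomes $F(\mathsf S)\ge Z-2\varepsilon\nu$.
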